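# A Short Proof of the Optimality of Arcsine Random Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns steepest descent for a quadratic function whose Hessian matrix has the extreme eigenvalues $0<\lambda<\Lambda$. The inverse step lengths are drawn independently from one distribution on $[\lambda,\Lambda]$. Kalousek proved that the arcsine distribution is the only one with the best almost sure asymptotic convergence rate in the worst case over these problems, and that this rate is the Chebyshev rate. We give a self-contained proof based on the power series of the logarithm. A single integration yields both optimality and uniqueness, and it bounds from below the loss caused by any other distribution. No potential theory is used, and no regularity of the distribution is assumed.

**Keywords** Gradient methods · Random step lengths · Arcsine distribution · Convergence rate

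**Mathematics Subject Classification** 65F10 · 65C05 · 42A16

## 1 Introduction

Let $\mathsf A$ be a real symmetric matrix with smallest eigenvalue $\lambda>0$ and largest eigenvalue $\Lambda>\lambda$, and let $\mathsf b\ne\mathsf 0$. The task is to minimize $V(\mathsf x)=\frac12\langle \mathsf x|\mathsf{Ax}\rangle-\langle \mathsf b|\mathsf x\rangle$. The numbers $\lambda,\Lambda$ are fixed throughout, and every such pair $(\mathsf A,\mathsf b)$, of any dimension, is called an *admissible problem*. Put

$$\kappa=\frac\Lambda\lambda,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Steepest descent with the step lengths $1/l_1,1/l_2,\dots$ transforms the residuals $\mathsf r_n=\mathsf b-\mathsf{Ax}_n$ according to

$$\mathsf r_n=\prod_{j=1}^n\Big(\mathsf I-\frac{\mathsf A}{l_j}\Big)\mathsf r_0. \tag{1.1}$$

Young [9] took the $l_j$ to be the zeros of a Chebyshev polynomial shifted to $[\lambda,\Lambda]$, which gives the asymptotic convergence factor $q$. The limiting distribution of these zeros has the arcsine density

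$$f(l)=\frac1{\pi\sqrt{(\Lambda-l)(l-\lambda)}},\qquad \lambda<l<\Lambda. \tag{1.2}$$

Pronzato and Zhigljavsky [6] built gradient algorithms on this density. A related characterization of it by logarithmic mean values is given in [7].

Kalousek [5] studied independent, identically distributed $l_j\in[\lambda,\Lambda]$. His main result, Theorem 4 of [5] together with formula (3.15) there, consists of three assertions:

1. The density (1.2) gives the factor $q$ almost surely on every admissible problem.
2. No distribution guarantees a smaller factor on all admissible problems.
3. No other distribution guarantees the factor $q$ on all admissible problems.

The proof in [5] treats two singular integrals by a geometric substitution and a double integral by a dyadic decomposition. It then excludes atoms, finds a majorant for the partial sums of a Chebyshev series, and reconstructs the distribution function. The simplest earlier proof known to us is due to Altschuler [1] and appears in Altschuler and Parrilo [2, Appendix A]. As described in [2, Sect. 2.1], it shortens the argument by connecting the question with a classical extremal problem of logarithmic potential theory.

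The proof below needs neither the calculations of [5] nor that theory. Its tools are the series of $\ln(1-z)$, the orthogonality of cosines, and the theorems of Tonelli and Weierstrass. Assertions 2 and 3 come from the same integration.

Most of the ingredients are known. The expansion in Lemma 1 is a form of the classical cosine series of $\ln|\cos\theta-\cos\alpha|$, and it is reached by a longer route in [5, Appendices 4 and 5]. Averaging over the eigenvalue is the idea of [5, Theorem 2], whose weight is a Poisson kernel in our variables; see also the game in [2, Sect. 5.4]. Bounding the Fourier coefficients of a distribution through its logarithmic means is familiar from the Erdős–Turán theorem [4], in particular from Soundararajan's proof [8, Lemma 4].

The simplification lies in how these ingredients are combined. In [5] the series is integrated against the unknown distribution, which may be singular, and so it has to be controlled pointwise. We integrate it in the eigenvalue variable, against the Poisson kernel *perturbed by one cosine*. Only one term of the series survives, and the unknown distribution enters afterwards.

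Section 2 expresses the convergence rate through a mean value function. Section 3 proves the three assertions, and Sect. 4 records some by-products. The Appendix, which the main proof does not use, deals with step lengths outside $[1/\Lambda,1/\lambda]$.

## 2 Convergence Rate for a General Step Length Distribution

We study the random version of Cauchy's method [3] considered in [5]. The stopping test is omitted, since the results are asymptotic.

**Algorithm 1** Let $\phi$ be a Borel probability measure on $[\lambda,\Lambda]$, and set $\mathsf x_0=\mathsf 0$. For $j=1,2,\dots$:

1. draw $l_j$ from $\phi$, independently of the earlier draws;
2. set $\mathsf x_j=\mathsf x_{j-1}+\mathsf r_{j-1}/l_j$.

With the convention $\ln0=-\infty$, define

$$E_\phi(x)=\int\ln\Big|1-\frac xl\Big|\,\mathrm d\phi(l)\quad(\lambda\le x\le\Lambda),\qquad \overline E_\phi=\sup_{\lambda\le x\le\Lambda}E_\phi(x).$$

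The integrand is at most $\ln\kappa$, so $E_\phi(x)\in[-\infty,\ln\kappa]$ is defined for every $x$. Let $\mathsf b_x$ be the orthogonal projection of $\mathsf b$ onto the eigenspace of an eigenvalue $x$, and let $\mathcal S$ be the set of eigenvalues with $\mathsf b_x\neq\mathsf 0$. The following is a compact form of [5, Theorem 1], and it rests on the same idea.

**Theorem 1** *For every admissible problem, Algorithm 1 has almost surely the asymptotic logarithmic rate*

$$\Theta:=\lim_{n\to\infty}\frac1n\ln\frac{\|\mathsf r_0\|}{\|\mathsf r_n\|}=-\max_{x\in\mathcal S}E_\phi(x)\in(-\infty,+\infty]. \tag{2.1}$$

*If every point of $\mathcal S$ is an atom of $\phi$, the solution is almost surely reached in finitely many steps.*

*Proof* By (1.1), the component of $\mathsf r_n$ belonging to $x\in\mathcal S$ has the norm

$$\beta_n(x)=\|\mathsf b_x\|\prod_{j=1}^n\Big|1-\frac x{l_j}\Big|.$$

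The strong law of large numbers gives $\frac1n\ln\beta_n(x)\to E_\phi(x)$ almost surely. If $E_\phi(x)=-\infty$, apply the law to $\max(\ln|1-x/l_j|,-C)$ and let $C\to\infty$ through the integers. Since $\mathcal S$ is finite and

$$\max_{x\in\mathcal S}\beta_n(x)\le\|\mathsf r_n\|\le|\mathcal S|^{1/2}\max_{x\in\mathcal S}\beta_n(x),$$

we obtain (2.1). Finally, each atom $x\in\mathcal S$ is almost surely drawn at some step, and $\beta_n(x)=0$ from then on. □

Every $x\in[\lambda,\Lambda]$ belongs to $\mathcal S$ for the admissible problem

$$\mathsf A=\operatorname{diag}(\lambda,x,\Lambda),\qquad\mathsf b=(1,1,1)^{\mathsf T}. \tag{2.2}$$

Hence the infimum of $\Theta$ over all admissible problems is $-\overline E_\phi$, and it remains to minimize $\overline E_\phi$.

## 3 Optimality and Uniqueness of the Arcsine Distribution

We parametrize $[\lambda,\Lambda]$ by

$$s(\theta)=\frac{\Lambda+\lambda}2-\frac{\Lambda-\lambda}2\cos\theta=\frac{\Lambda-\lambda}{4q}\,|1-qe^{i\theta}|^2,\qquad 0\le\theta\le\pi. \tag{3.1}$$

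The two expressions agree because $q+q^{-1}=2(\Lambda+\lambda)/(\Lambda-\lambda)$. A random inverse step length with distribution $\phi$ is written as $s(\alpha)$, where $\alpha\in[0,\pi]$ is a random angle. Since $s'=\sqrt{(\Lambda-s)(s-\lambda)}$, the measure $\phi$ has the density (1.2) exactly when $\alpha$ is uniform.

The real part of the series of $\ln(1-z)$ is

$$\ln|1-\rho e^{it}|=-\sum_{n\ge1}\frac{\rho^n}n\cos nt,\qquad -1<\rho<1, \tag{3.2}$$

with uniform convergence in $t$. The formula also holds for $\rho=1$, with convergence in $L_2(0,2\pi)$. Indeed, as $\rho\to1^-$, the left side converges pointwise on $(0,2\pi)$, and the right side converges in $L_2$ to the series with $\rho=1$, because $\sum(1-\rho^n)^2/n^2\to0$. The two limits agree almost everywhere.

**Lemma 1** *If either of the variables $\theta,\alpha$ is fixed at any point of $[0,\pi]$, then*

$$\ln\Big|1-\frac{s(\theta)}{s(\alpha)}\Big|=\ln q+\sum_{n\ge1}\frac2n\,(q^n-\cos n\theta)\cos n\alpha \tag{3.3}$$

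*in $L_2(0,\pi)$ with respect to the other variable. In particular, the series may be integrated term by term against a bounded density.*

*Proof* By (3.1) and the identity $2|\cos\theta-\cos\alpha|=|1-e^{i(\theta+\alpha)}|\,|1-e^{i(\theta-\alpha)}|$,

$$\Big|1-\frac{s(\theta)}{s(\alpha)}\Big|=q\,\frac{|1-e^{i(\theta+\alpha)}|\,|1-e^{i(\theta-\alpha)}|}{|1-qe^{i\alpha}|^2}.$$

Take logarithms, apply (3.2) to the three moduli, and use $\cos n(\theta+\alpha)+\cos n(\theta-\alpha)=2\cos n\theta\cos n\alpha$. □

If $\theta$ is averaged so that $\cos n\theta$ has mean $q^n$, the $n$th term of (3.3) disappears. We arrange this for all $n$ but one.

**Theorem 2** *Let $s(\alpha)$ have an arbitrary distribution $\phi$ on $[\lambda,\Lambda]$. Then, for every integer $k\ge1$,*

$$\overline E_\phi\ \ge\ \ln q+\frac{|\mathbb E\cos k\alpha|}{k\sqrt\kappa}. \tag{3.4}$$

*Proof* Summing a geometric series gives the Poisson kernel

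$$P(\theta)=1+2\sum_{n\ge1}q^n\cos n\theta=\frac{1-q^2}{|1-qe^{i\theta}|^2}\ \ge\ \frac{1-q}{1+q}=\frac1{\sqrt\kappa}.$$

For $|\varepsilon|\le1/\sqrt\kappa$, the function

$$w(\theta)=\frac1\pi\big(P(\theta)-\varepsilon\cos k\theta\big)$$

is therefore a bounded probability density on $[0,\pi]$. By orthogonality, $\int_0^\pi(q^n-\cos n\theta)\,w(\theta)\,\mathrm d\theta$ equals $\varepsilon/2$ for $n=k$ and vanishes for all other $n\ge1$. Lemma 1 thus gives, for every $\alpha\in[0,\pi]$,

$$\int_0^\pi\ln\Big|1-\frac{s(\theta)}{s(\alpha)}\Big|\,w(\theta)\,\mathrm d\theta=\ln q+\frac\varepsilon k\cos k\alpha. \tag{3.5}$$

Now take the mean value over $\alpha$. The logarithm is bounded above by $\ln\kappa$, so Tonelli's theorem allows the two integrations to be exchanged:

$$\overline E_\phi\ \ge\ \int_0^\pi E_\phi(s(\theta))\,w(\theta)\,\mathrm d\theta=\ln q+\frac\varepsilon k\,\mathbb E\cos k\alpha. \tag{3.6}$$

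The choices $\varepsilon=\pm1/\sqrt\kappa$ give (3.4). □

The main theorem follows at once.

**Theorem 3** (Kalousek) *Let Algorithm 1 be run with a distribution $\phi$ on $[\lambda,\Lambda]$.*

1. *If $\phi$ has the density (1.2), then on every admissible problem, almost surely,*
$$\Theta=-\ln q=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
2. *For any other $\phi$ there is an admissible problem of dimension three on which $\Theta<-\ln q$ almost surely.*

*Thus (1.2) is the only distribution that maximizes the rate guaranteed for all admissible problems.*

*Proof* If $\alpha$ is uniform, integration of (3.3) over $\alpha$ gives $E_\phi(x)=\ln q$ for every $x\in[\lambda,\Lambda]$. The first statement now follows from Theorem 1.

Conversely, suppose that $\overline E_\phi\le\ln q$. By Theorem 2, $\mathbb E\cos k\alpha=0$ for all $k\ge1$, as for a uniform angle. The linear combinations of $1,\cos\alpha,\cos2\alpha,\dots$ are the polynomials in $\cos\alpha$, which are dense in $C[0,\pi]$ by the Weierstrass theorem. Hence $\alpha$ is uniform and $\phi$ has the density (1.2).

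Every other $\phi$ therefore has $E_\phi(x)>\ln q$ at some point $x$. For the problem (2.2), Theorem 1 gives $\Theta\le-E_\phi(x)<-\ln q$ almost surely. □

## 4 Further Consequences of the Expansion

The auxiliary statements of [5, Sect. 3] were not used above, but they can be read off. By (3.1), $P(\theta)=\sqrt{\lambda\Lambda}/s(\theta)$. The equality in (3.6) with $\varepsilon=0$ therefore says that, for every $\phi$,

$$\int_\lambda^\Lambda E_\phi(x)\,\frac{\sqrt{\lambda\Lambda}}{\pi x\sqrt{(\Lambda-x)(x-\lambda)}}\,\mathrm dx=\ln q.$$

This is Theorem 2 of [5] with the constant evaluated. The weight is a positive probability density, so $\overline E_\phi$ takes its least value $\ln q$ exactly when $E_\phi=\overline E_\phi$ almost everywhere. This is Theorem 3 of [5].

The unfavorable problems in our Theorem 3 are not isolated. If $\phi$ is not the arcsine distribution, the integral in (3.6) exceeds $\ln q$ for suitable $k$ and $\varepsilon$. The values $x$ for which (2.2) has $\Theta<-\ln q$ then form a set of positive Lebesgue measure.

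Finally, the factor $1/\sqrt\kappa$ in (3.4) cannot be replaced by $4/\sqrt\kappa$. To see this, let $\alpha$ have the density $(1-\cos\alpha)/\pi$, so that $\mathbb E\cos\alpha=-\frac12$. Lemma 1 gives $E_\phi(s(\theta))=\ln q+\cos\theta-q$, and hence

$$\overline E_\phi-\ln q=1-q=\frac2{\sqrt\kappa+1}<\frac{4\,|\mathbb E\cos\alpha|}{\sqrt\kappa}.$$

## 5 Conclusions

For quadratic functions and independent, identically distributed inverse step lengths in $[\lambda,\Lambda]$, the whole optimality theorem is contained in the expansion (3.3). Its average over the step length gives the rate of the arcsine distribution. Its average over the eigenvalue shows that each nonzero cosine moment of the angle $\alpha$ lowers the guaranteed rate by at least the amount in (3.4). Discrete and singular distributions require no separate treatment.

## Appendix: Step Lengths Outside the Basic Interval

The restriction $l_j\in[\lambda,\Lambda]$ is part of the setting of [5]. The same averaging shows that longer, shorter or negative steps bring no advantage, provided that they have a finite logarithmic moment.

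**Proposition 1** *Let the step lengths be independent copies of a real random variable $\gamma$ with $\mathbb E\ln(1+|\gamma|)<\infty$. If $\gamma\notin[1/\Lambda,1/\lambda]$ with positive probability, then $\Theta<-\ln q$ almost surely on some problem (2.2).*

*Proof* For a real number $\gamma$, put

$$J(\gamma)=\frac1\pi\int_0^\pi\ln|1-\gamma s(\theta)|\,P(\theta)\,\mathrm d\theta.$$

By (3.5), $J=\ln q$ on $[1/\Lambda,1/\lambda]$. Also $J(0)=0>\ln q$. For any remaining $\gamma$ there is a real $u\neq q$ with $0<|u|<1$ such that

$$\frac1\gamma=\frac{\Lambda+\lambda}2-\frac{\Lambda-\lambda}4\Big(u+\frac1u\Big),\qquad\text{and then}\qquad 1-\gamma s(\theta)=\frac{q\,|1-ue^{i\theta}|^2}{(q-u)(1-qu)}.$$

By (3.2), the mean of $\ln|1-ue^{i\theta}|$ with respect to the density $P/\pi$ is $-\sum_{n\ge1}(qu)^n/n=\ln(1-qu)$. Therefore

$$J(\gamma)=\ln q+\ln\frac{1-qu}{|q-u|}>\ln q,$$

because $(1-qu)^2-(q-u)^2=(1-q^2)(1-u^2)>0$.

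For the random step length it follows that $\mathbb EJ(\gamma)>\ln q$. The variable $\ln|1-\gamma x|$ has the integrable upper bound $\ln(1+\Lambda|\gamma|)$, so Tonelli's theorem yields an $x\in[\lambda,\Lambda]$ with $\mathbb E\ln|1-\gamma x|>\ln q$. The same upper bound keeps the proof of (2.1) valid, and we apply (2.1) to the problem (2.2). □
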